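# HJ-Switch: A Cole–Hopf Scheme for Nonconvex HJ Equations with Viscosity- and Dimension-Free Iteration Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The HJ-Gauss scheme of Molu, Renganathan and Cho approximates viscous Hamilton–Jacobi (HJ) equations by a sequence of linear Cole–Hopf solves. Its convergence theorem assumes that a certain constant is below one, and its limit is in general not the solution of the equation. We remove both restrictions by switching the sign of the Cole–Hopf coefficient periodically in time.

We consider bounded Lipschitz data and locally Hölder, possibly nonconvex Hamiltonians that are Lipschitz in the co-state and satisfy a one-sided Bernstein condition in the state. With exact linear solves, the scheme reaches uniform error $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ adaptive rounds of Hamiltonian evaluations. If the co-state gradient of the Hamiltonian is also Lipschitz, $O(\varepsilon^{-1})$ rounds suffice. The constants are explicit and depend on neither the viscosity nor the dimension $n$. A Gaussian Monte Carlo version keeps these round counts, at a cost polynomial in $n$ for fixed viscosity and accuracy.

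Conversely, for small viscosity and large $n$, every randomized algorithm making polynomially many evaluations needs $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-1})$ rounds on these two classes. The first count is therefore optimal up to a logarithm, and the second up to a constant.

## 1 Introduction

Certifying a controlled system against worst-case disturbances leads to a backward reachable tube, which is the zero sublevel set of the solution of an HJ–Isaacs equation [2]. Grids for this equation grow exponentially with the state dimension. Sampling methods avoid the grid by reducing the equation to linear problems whose solutions are Gaussian expectations. Each linear problem is built from the solution of an earlier one, so the length of this chain is a cost that parallel sampling cannot remove.

We consider

$$
v^\delta_t+H(t,x,Dv^\delta)=\tfrac{\delta}{2}\Delta v^\delta\ \text{ in }(0,T)\times\mathbb R^n,\qquad v^\delta(0,\cdot)=g, \tag{HJ}
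$$

and its vanishing-viscosity limit $v$. Molu, Renganathan and Cho [1] freeze the coefficient $c=2H/(\delta|Dv|^2)$, apply the transformation $e^{-cv}$, and iterate. Their main theorem gives linear convergence provided that the gradient and the coefficient stay away from zero and a contraction constant $\rho$ is below one. They note that this constant may become unbounded as $\delta\to0$. After $K$ iterations with $N$ samples, their total error bound has the form

$$
C_1\rho^K+C_2N^{-1/2}+\varepsilon_{\rm QL}+C_3\sqrt\delta. \tag{1}
$$

The defect $\varepsilon_{\rm QL}$ does not decrease with $K$ or $N$. This is unavoidable for their map: its output at time $T$ uses $H$ only at time $T$, while the solution depends on all earlier times.

> **Central contribution: convexification by switching.** We add a multiple of $|p|^2$ to $H$ and reverse its sign on successive time slabs. On each slab the Hamiltonian becomes convex or concave, up to a small slack. A Cole–Hopf iteration then halves the error at every step, up to that slack, whatever $\delta$ and $n$ are. The added terms nearly cancel from one slab to the next.

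**Relation to iterative and sampling-based solvers.** Policy iteration converges geometrically at fixed viscosity for control problems [3] and for discretized nonconvex equations [4]. The closest result is due to Gomes, Guo, Kim, Tran and Zhang [5], who prove global geometric convergence of Newton's method for smooth nonconvex Hamiltonians. Their constant contains a Gronwall factor. Rescaled to viscosity $\delta$, it gives an iteration count of order $1/\delta+\log(1/\varepsilon)$. Their small-viscosity theorem requires smooth data and a small initial residual.

One can make such counts independent of $\delta$ by adding artificial viscosity, in the spirit of [6]. Since the general viscosity error bound is of order $\sqrt{n\delta}$, this gives $O(n\varepsilon^{-2})$ iterations. Our count for Lipschitz Hamiltonians replaces $n$ by $\log(1/\varepsilon)$, and our count for smooth ones is $O(\varepsilon^{-1})$.

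Multilevel and random level Picard methods [7, 8] control a different quantity, the total work at fixed viscosity. In particular, [8] obtains $O(n^2\varepsilon^{-7})$ operations for state-independent nonlinearities with Lipschitz derivative. We do not improve those work bounds.

**Sources of the techniques.** Linear solvability of quadratic HJ equations with drift and potential is the basis of path-integral control [9], and majorization by such problems is studied in [10]. The cancellation of an oscillating quadratic term, and the test function that proves it, come from the theory of pathwise viscosity solutions [11, 12]. Treating a Lipschitz function as a smooth one with slack follows [13]. Our sampler uses randomized Duhamel expansions as in [7, 16]. The lower bound uses the hidden-direction method of [14, 15].

**Contributions.** Under Assumption 2.1 we prove (i) convergence to $v^\delta$ with explicit bounds uniform in $\delta$ and $n$, without any smallness, nondegeneracy or convexity hypothesis (Theorem 2.4); (ii) a finite-sample bound (Theorem 2.6) and a version of (1) with no irreducible defect (Corollary 2.7); and (iii) lower bounds on the number of rounds, matching up to a logarithm in the Lipschitz case and up to a constant in the smooth case (Theorem 3.1 and Corollary 3.2).

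Section 2 states the scheme and its guarantees, Section 3 states the lower bound, and Section 4 concludes. Proofs are in Appendices A–D. Appendix E lists the limitations.

## 2 A Switched Transformation of the HJ PDE

Write $\mathcal L=\partial_t-\frac\delta2\Delta$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm, and we often suppress the arguments $(t,x)$.

**Assumption 2.1.** The datum $g$ is bounded and $G$-Lipschitz. The Hamiltonian is locally Hölder continuous on $[0,T]\times\mathbb R^n\times\mathbb R^n$, and there are $\mu\ge0$ and $L>0$ such that the following hold.

1. For all $t,x,p$ and all $r\ge0$,
$$
H(t,x-rp,p)-H(t,x,p)\le\mu r(1+|p|^2). \tag{2}
$$
2. With $P=e^{\mu T}\sqrt{1+G^2}$, we have $|H(t,x,0)|\le L$, and $H(t,x,\cdot)$ is $L$-Lipschitz on $\{|p|\le P\}$.

We call this the *Lipschitz case*. In the *smooth case* we assume in addition that $D_pH$ is locally Hölder and is $\beta$-Lipschitz in $p$ on $\mathbb R^n$, for some $\beta>0$.

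For differentiable $H$, (2) is the Bernstein condition $p\cdot D_xH\ge-\mu(1+|p|^2)$. Let $\Pi$ denote the projection onto $\{|p|\le P\}$.

**Lemma 2.2 (The solution and its inviscid limit).** *Under Assumption 2.1, (HJ) has a unique bounded classical solution with $|Dv^\delta|\le P$. As $\delta\to0$ it converges uniformly to a viscosity solution $v$ of the first-order problem, and $\|v^\delta-v\|\le P\sqrt{nT\delta}$.*

The rate $\sqrt\delta$ is classical [17]. We include a proof under (2).

### 2.1 Quasi-Linearization with a Switching Sign

In the smooth case, set $V=D_pH$ and $\nu=0$. In the Lipschitz case, let $\beta>0$ be a free parameter and set $V=0$ and $\nu=L^2/(2\beta)$. For $|q|\le P$ and $\sigma\in\{1,-1\}$, define

$$
\ell_q(p)=H(q)+V(q)\cdot(p-q),\qquad
Q_q(p)=\ell_q(p)+\frac{\sigma\beta}{2}\big(3|p|^2+|p-q|^2\big). \tag{3}
$$

The term $3|p|^2$ is the switching term. The term $|p-q|^2$ makes $Q_q$ an upper model of the switched Hamiltonian when $\sigma=1$ and a lower model when $\sigma=-1$, up to the slack $\nu$.

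The leading coefficient of $Q_q$ is constant. Hence the Cole–Hopf transformation leaves no residual, even when $q$ depends on $(t,x)$.

**Proposition 2.3 (Exact linearization).** *Let $q(t,x)$ be locally Hölder in the interior of a time slab, with $|q|\le P$, and let $u_0$ be bounded and Lipschitz. Put*

$$
c=\frac{4\sigma\beta}{\delta},\qquad b=V(q)-\sigma\beta q,\qquad f=H(q)-V(q)\cdot q+\frac{\sigma\beta}{2}|q|^2 .
$$

*The bounded solution of the linear problem*

$$
\mathcal L\omega+b\cdot D\omega=cf\omega,\qquad \omega=e^{-cu_0}\ \text{at the start of the slab}, \tag{4}
$$

*is bounded away from zero. The function $u=-c^{-1}\log\omega$ solves $\mathcal Lu+Q_q(Du)=0$ with datum $u_0$.*

> **Algorithm 1 (Switched Cole–Hopf iteration).** Fix integers $M,K\ge1$. Let $h=T/M$, $t_j=jh$ and $I_j=[t_{j-1},t_j]$, and use $\sigma=(-1)^{j-1}$ on $I_j$. For $1\le j\le M$ and $1\le k\le K$, define $u_j^k$ on $I_j\times\mathbb R^n$ as follows.
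>
> 1. Freeze the co-state $q=\Pi Du_j^{k-1}$, with $q=0$ when $k=1$.
> 2. If $j=1$, take $u_0=g$. Otherwise take $u_0=u_{j-1}^K(t_{j-1},\cdot)$ in *marching order*, or $u_0=u_{j-1}^k(t_{j-1},\cdot)$ in *sweeping order*.
> 3. Solve (4) and set $u_j^k=-c^{-1}\log\omega$.
>
> The output $u$ equals $u_j^K$ on $I_j$.

A *round* is a batch of evaluations of $H$, and of $D_pH$ in the smooth case, whose arguments depend only on the answers to earlier batches. Both orders perform $MK$ linear solves. Marching uses $MK$ rounds. Sweeping uses $K$ rounds, because sweep $k-1$ determines the co-states of sweep $k$ on all slabs.

### 2.2 Relation to Reachable Sets and Tubes

Let $H(t,x,p)=\max_{a}\min_{a'}\,p\cdot\mathbf f(t,x,a,a')$. Suppose that, uniformly in the controls, $\mathbf f$ is bounded by $L$, $\mu$-Lipschitz in $x$, and Hölder in $t$. Then $H$ is $L$-Lipschitz in $p$, and

$$
|H(t,x-rp,p)-H(t,x,p)|\le\mu r|p|^2 .
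$$

Both properties survive a change of sign and the tube operation $H\mapsto\min\{0,H\}$. The Lipschitz case therefore covers the reachable sets and tubes of such games. Bang-bang controls, flat regions of the value and sign changes of $H$ are all allowed.

### 2.3 Convergence Guarantees and Sampling Error

**Theorem 2.4 (Convergence uniform in viscosity and dimension).** *Let Assumption 2.1 hold. For every $\delta>0$ and $n\ge1$, the output of Algorithm 1 satisfies the following bounds on $[0,T]\times\mathbb R^n$.*

*(a) In marching order, for all $M,K\ge1$,*

$$
\|u-v^\delta\|\le\beta P^2T\Big(2^{1-K}+\frac3M\Big)+3\nu T. \tag{5}
$$

*(b) In the Lipschitz case, marching with $\beta=L\sqrt M/(2P)$ and $K=1+\lceil\log_2M\rceil$ gives*

$$
\|u-v^\delta\|\le\frac{5LPT}{\sqrt M}.
$$

*(c) In the smooth case, marching with $K=1+\lceil\log_2M\rceil$, or sweeping with $K=9M+1$, gives*

$$
\|u-v^\delta\|\le\frac{4\beta P^2T}{M}.
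$$

**Remark 2.5 (Comparison with the frozen-coefficient theorem).** The assumed ratio $\rho<1$ in (1) becomes the proved ratio $1/2$ in (5), and the remaining terms can be made arbitrarily small. The contraction theorem of [1] needs no hypothesis like (2), because it does not relate its limit to the PDE. By §2.2, the bounded Lipschitz dynamics considered in [1] satisfy (2).

For the rest of this section, use the parameters in (b) or (c). Let $\varepsilon_M$ be the corresponding error bound and $R$ the number of rounds.

**Theorem 2.6 (Monte Carlo realization).** *Let Assumption 2.1 hold, and suppose that $g$ and its almost-everywhere gradient can be evaluated. For $N\ge1$ and $(t,x)\in(0,T]\times\mathbb R^n$, the nested Gaussian estimator $\hat u$ of Appendix C satisfies*

$$
\big(\mathbb E|\hat u(t,x)-u(t,x)|^2\big)^{1/2}\le C_{\rm MC}\sqrt{n/N}.
$$

*The constant $C_{\rm MC}$ depends only on $T,\delta,M,K,\beta,L,P$ and $\|g\|$. The expected number of operations and evaluations is $O(n(2N)^{2R})$. The estimator can be evaluated in $R$ rounds. Alternatively, it can be evaluated depth first while storing $O(nR)$ numbers, independently of $N$.*

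**Corollary 2.7 (Total error and safety certificate).** *In the setting of Theorem 2.6, fix $(t,x)$ and $\delta_p\in(0,1)$. Let $\tilde u$ be a median of $\lceil8\log(1/\delta_p)\rceil$ independent copies of $\hat u(t,x)$. With probability at least $1-\delta_p$,*

$$
|\tilde u-v(t,x)|\le E:=\varepsilon_M+2C_{\rm MC}\sqrt{n/N}+P\sqrt{nT\delta}. \tag{6}
$$

*On this event, $\tilde u>E$ implies $v(t,x)>0$, and $\tilde u<-E$ implies $v(t,x)<0$.*

The thresholding rule is that of [1]. Its undetermined band now has no floor: choosing $\delta$ and $M$, and then $N$, makes $E$ as small as desired.

## 3 A Lower Bound on the Number of Rounds

One might hope for a geometric rate in the total number of rounds, uniform in $\delta$ and $n$. The next result excludes this and identifies the best possible exponents.

Normalize $T=L=\mu=G=1$ and $\|g\|\le1$, with $\beta=1$ in the smooth case. An algorithm knows $g$, $\delta$ and $n$, and may use randomness and unlimited computation. It learns $H$ through queries at points $(t,x,p)$ of its choice. A query returns $H$ and all its derivatives that exist at that point.

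**Theorem 3.1 (Round lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $R\ge1$, $n\ge2R$ and $0<\delta\le c_0R^{-3}$. Consider a randomized algorithm that uses at most $R$ rounds and at most $\frac1{10}\exp(n/(2048R))$ queries. Then there is a normalized instance of Assumption 2.1, with $g=0$ and $H$ independent of $t$, on which its error in estimating $v^\delta(1,0)$ is at least*

$$
c_0R^{-1/2}\ \text{ in the Lipschitz case},\qquad c_0R^{-1}\ \text{ in the smooth case},
$$

*with probability at least $2/5$.*

Let $R^*(\varepsilon)$ be the least $R\ge1$ with the following property. For each $\delta>0$, some $R$-round algorithm estimates $v^\delta(1,0)$ within $\varepsilon$, with probability at least $2/3$, on every normalized instance in every dimension, using a number of queries polynomial in $n$. The polynomial may depend on $\delta$ and $\varepsilon$.

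**Corollary 3.2 (Round complexity).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$,*

$$
C^{-1}\varepsilon^{-2}\le R^*(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)\qquad\text{in the Lipschitz case},
$$

$$
C^{-1}\varepsilon^{-1}\le R^*(\varepsilon)\le C\varepsilon^{-1}\qquad\text{in the smooth case}.
$$

## 4 Conclusion

Under Assumption 2.1, a Cole–Hopf iteration with a switching coefficient converges to the solution of a nonconvex viscous HJ equation, at a rate independent of viscosity and dimension. Among methods using polynomially many queries in the dimension, its number of rounds is optimal on the smooth class and within a logarithm of optimal on the Lipschitz class. Removing that logarithm, and combining these round counts with work bounds like those of [8], are left open.

# Appendices

## A Background and Preliminaries

A function on a slab $[s,s']\times\mathbb R^n$ is *regular* if it is bounded, continuous, Lipschitz in $x$ uniformly in $t$, and $C^{1,2}$ in the interior. It is *piecewise regular* on $[0,T]\times\mathbb R^n$ if it is regular on each slab of a finite partition.

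### A.1 Solvability and Comparison

**Lemma A.1.** *Let $F(t,x,y,p)$ be locally Hölder for $t\in(s,s')$ and uniformly Lipschitz in $(y,p)$, with $F(t,x,0,0)$ bounded. For each bounded Lipschitz datum, the equation $\mathcal Lu+F(t,x,u,Du)=0$ has a regular solution. This solution satisfies Duhamel's formula, and $Du$ is locally Hölder in the interior.*

*Proof.* The heat semigroup satisfies $\|De^{\tau\delta\Delta/2}\phi\|\le(\delta\tau)^{-1/2}\|\phi\|$. Hence the Duhamel map is a contraction in the norm $\sup_te^{-\lambda t}(\|u(t)\|+\|Du(t)\|)$ for large $\lambda$.

We now use two standard interior estimates [18, Ch. IV]. The heat potential of a bounded source is locally Hölder together with its gradient, so $F(t,x,u,Du)$ is locally Hölder. The heat potential of a bounded, locally Hölder source is $C^{1,2}$, so $u$ is regular. ∎

**Lemma A.2.** *Let $z$ be continuous and bounded above on $[s,s']\times\mathbb R^d$, and $C^{1,2}$ in the interior. Suppose that $\limsup z_t\le\kappa$ along every interior sequence on which $Dz\to0$ and $D^2z\le o(1)I$. Then*

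$$
z(t,y)\le\sup z(s,\cdot)+\kappa(t-s). \tag{A.1}
$$

*In particular, (A.1) holds if $\limsup\mathcal Lz\le\kappa$ along every interior sequence on which $Dz\to0$.*

*Proof.* If (A.1) fails, there are $s''<s'$ and $\theta>0$ such that, for all small $\eta>0$, the function

$$
z-(\kappa+\theta)(t-s)-\eta\sqrt{1+|y|^2}
$$

has a maximum over $[s,s'']\times\mathbb R^d$ exceeding $\sup z(s,\cdot)$. At the maximizer we have $t>s$, $z_t\ge\kappa+\theta$, $|Dz|\le\eta$ and $D^2z\le\eta I$. Letting $\eta\to0$ contradicts the hypothesis. The last assertion follows from $z_t=\mathcal Lz+\frac\delta2\Delta z$. ∎

When (A.1) holds, we say that $z$ *grows at rate at most $\kappa$*. The next lemma uses the time-dependent penalty of [12, Lemma 3.1].

**Lemma A.3.** *Let $F(t,x,p)$ satisfy (2) and be uniformly Lipschitz in $p$. For $i=1,2$, let $\lambda_i(t)$ be piecewise constant, and let $u_i$ be a piecewise regular solution of*

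$$
\partial_tu_i+F(t,x,Du_i)+\tfrac12\lambda_i|Du_i|^2=\tfrac{\delta_i}2\Delta u_i,\qquad u_i(0,\cdot)=g .
$$

*Put $\bar\delta=0$ if $\delta_1=\delta_2$, and $\bar\delta=\delta_1+\delta_2$ otherwise. If $a>0$ is continuous and piecewise $C^1$ with $a'=\lambda_1-\lambda_2-2\mu a$, then*

$$
u_1(t,x)-u_2(t,y)\le\frac{|x-y|^2}{2a(t)}+\frac{G^2a(0)}2+\int_0^t\Big(\mu a+\frac{n\bar\delta}{2a}\Big)ds. \tag{A.2}
$$

*Proof.* Let $z(t,x,y)$ be the left side minus the right side. It is bounded above, and $z(0,\cdot)\le0$ because $g$ is $G$-Lipschitz.

On one slab, take a sequence as in Lemma A.2 and put $p=(x-y)/a(t)$. Both $Du_1(t,x)$ and $Du_2(t,y)$ equal $p+o(1)$, so $p$ is bounded. Test the Hessian in the directions $(e,e)$, $(e,0)$ and $(0,e)$, and sum over an orthonormal basis. This gives

$$
\Delta u_1-\Delta u_2\le o(1),\qquad \Delta u_1\le n/a+o(1),\qquad-\Delta u_2\le n/a+o(1).
$$

Hence $\delta_1\Delta u_1-\delta_2\Delta u_2\le n\bar\delta/a+o(1)$. Since $y=x-ap$, condition (2) yields

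$$
\begin{aligned}
z_t&\le F(t,y,p)-F(t,x,p)+\tfrac12(a'-\lambda_1+\lambda_2)|p|^2-\mu a+o(1)\\
&\le\mu a(1+|p|^2)-\mu a|p|^2-\mu a+o(1)=o(1).
\end{aligned}
$$

Apply Lemma A.2 on successive slabs. ∎

### A.2 The Gradient Bound and the Inviscid Limit

**Lemma A.4.** *Let Assumption 2.1 hold. For every piecewise constant $\lambda(t)$, the problem*

$$
\mathcal Lw+H(t,x,Dw)+\tfrac12\lambda(t)|Dw|^2=0,\qquad w(0,\cdot)=g,
$$

*has a unique piecewise regular solution with $|Dw|\le P$.*

*Proof.* Set $F(t,x,p)=H(t,x,\Pi p)+\frac12\lambda(t)|\Pi p|^2$. This function satisfies (2). The claim is immediate for $|p|\le P$. For $|p|>P\ge1$, condition (2) for $H$ at $\Pi p$ gives

$$
F(t,x-rp,p)-F(t,x,p)\le\mu r|p|(P+P^{-1})\le\mu r(1+|p|^2).
$$

Lemma A.1 provides a piecewise regular solution of $\mathcal Lw+F(Dw)=0$ with datum $g$.

Let $w_1,w_2$ be two such solutions. Apply Lemma A.3 with this $F$, with $\lambda_1=\lambda_2=0$, and with $a=a_0e^{-2\mu t}$. Since $\int_0^t\mu a\le a_0/2$ and $(1+G^2)a_0\le P^2a(t)$,

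$$
w_1(t,x)-w_2(t,y)\le\frac{|x-y|^2}{2a(t)}+\frac{P^2a(t)}2 .
$$

The infimum of the right side over $a_0>0$ is $P|x-y|$. This proves uniqueness and $|Dw|\le P$. Among functions with this gradient bound, the truncated and original equations coincide. ∎

*Proof of Lemma 2.2.* Existence and uniqueness follow from Lemma A.4 with $\lambda=0$. Apply Lemma A.3 to $v^\delta$ and $v^{\delta'}$ in both orders, with $F=H(t,x,\Pi p)$, $a=a_0e^{-2\mu t}$ and $x=y$. We obtain

$$
\|v^\delta-v^{\delta'}\|\le\inf_{a_0>0}\Big(\frac{(1+G^2)a_0}2+\frac{nT(\delta+\delta')e^{2\mu T}}{2a_0}\Big)=P\sqrt{nT(\delta+\delta')}.
$$

Thus $v^\delta$ has a uniform limit $v$, which is a viscosity solution by stability under vanishing viscosity. Letting $\delta'\to0$ gives the bound. ∎

## B Linearization and Convergence

In the Lipschitz case we replace $H$ by $H(t,x,\Pi p)$ throughout this appendix. This changes neither the algorithm nor the solutions in Lemma A.4. In both cases we then have

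$$
|H(p)-\ell_q(p)|\le\nu+\tfrac\beta2|p-q|^2\qquad(p\in\mathbb R^n,\ |q|\le P). \tag{B.1}
$$

In the smooth case this is Taylor's formula. In the Lipschitz case it follows from $Lr\le L^2/(2\beta)+\beta r^2/2$.

### B.1 The Linear Solve

*Proof of Proposition 2.3.* The coefficients are locally Hölder and satisfy

$$
|b|\le L+\beta P,\qquad |f|\le f_*:=L+2LP+\beta P^2/2 .
$$

Lemma A.1 gives a regular solution of (4). By the maximum principle for bounded solutions of linear parabolic equations, it is unique, and after elapsed time $\tau$ it satisfies

$$
e^{-|c|f_*\tau}\inf e^{-cu_0}\le\omega\le e^{|c|f_*\tau}\sup e^{-cu_0}.
$$

So $u$ is regular, and

$$
\|u(\tau)\|\le\|u_0\|+f_*\tau. \tag{B.2}
$$

We have $\mathcal L\omega=-c\omega(\mathcal Lu+\frac{\delta c}2|Du|^2)$ and $D\omega=-c\omega Du$. Hence (4) is equivalent to

$$
\mathcal Lu+2\sigma\beta|Du|^2+b\cdot Du+f=0.
$$

Expanding (3) shows that the last three terms equal $Q_q(Du)$. ∎

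Since $Du$ is again locally Hölder, every step of Algorithm 1 is well defined.

### B.2 Cancellation of the Switching Term

Let $\sigma(t)=(-1)^{j-1}$ on $I_j$, and set

$$
F(t,x,p)=H(t,x,p)+\tfrac32\sigma(t)\beta|p|^2 .
$$

Let $w$ be the solution of $\mathcal Lw+F(Dw)=0$ with datum $g$ given by Lemma A.4. In particular, $|Dw|\le P$.

**Lemma B.1.** *We have $\|w-v^\delta\|\le3\beta P^2h$.*

*Proof.* The function $S(t)=\int_0^t\sigma$ takes values in $[0,h]$. Integration by parts gives

$$
\int_0^te^{2\mu s}\sigma(s)\,ds=e^{2\mu t}S(t)-\int_0^t2\mu e^{2\mu s}S(s)\,ds .
$$

This is a difference of two numbers in $[0,he^{2\mu T}]$. Therefore, for $a_0>3\beta he^{2\mu T}$, the functions

$$
a_\pm(t)=e^{-2\mu t}\Big(a_0\pm3\beta\int_0^te^{2\mu s}\sigma(s)\,ds\Big)
$$

satisfy $0<a_\pm\le2a_0e^{-2\mu t}$ and $a_\pm'=\pm3\beta\sigma-2\mu a_\pm$.

Apply Lemma A.3, with Hamiltonian $H(t,x,\Pi p)$, to $(w,v^\delta)$ with $a_+$ and to $(v^\delta,w)$ with $a_-$. At $x=y$ this gives

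$$
\|w-v^\delta\|\le G^2a_0/2+a_0\le(1+G^2)a_0.
$$

Let $a_0\downarrow3\beta he^{2\mu T}$. ∎

### B.3 Halving the Error on a Slab

**Lemma B.2.** *For $|q|\le P$ and every $p$,*

$$
-\nu\le\sigma\big(Q_q(p)-F(p)\big)\le\nu+\beta|p-q|^2. \tag{B.3}
$$

*For $|p^*|\le P$, every $p$, and $q=\Pi p$,*

$$
\sigma\Big(2Q_q\Big(\frac{p+p^*}2\Big)-F(p)-F(p^*)\Big)\le2\nu. \tag{B.4}
$$

*Proof.* We have $\sigma(Q_q-F)=\sigma(\ell_q-H)+\frac\beta2|p-q|^2$, so (B.1) gives (B.3).

Put $m=(p+p^*)/2$ and $r=|p-p^*|/2$. By (B.1) and the parallelogram law,

$$
\begin{aligned}
\sigma\big(F(p)+F(p^*)\big)
&\ge2\sigma\ell_q(m)-2\nu-\tfrac\beta2\big(|p-q|^2+|p^*-q|^2\big)+\tfrac{3\beta}2\big(|p|^2+|p^*|^2\big)\\
&=2\sigma\ell_q(m)-2\nu+3\beta|m|^2-\beta|m-q|^2+2\beta r^2 .
\end{aligned}
$$

On the other hand, $2\sigma Q_q(m)=2\sigma\ell_q(m)+3\beta|m|^2+\beta|m-q|^2$. The left side of (B.4) is therefore at most

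$$
2\nu+2\beta\big(|m-q|^2-r^2\big)=2\nu+2\beta\,(p-q)\cdot(p^*-q).
$$

The inner product is nonpositive, because $q$ is the projection of $p$ onto a convex set containing $p^*$. ∎

**Lemma B.3.** *Fix a slab $I_j$, in either order of Algorithm 1, and put $d_k=\sigma(w-u_j^k)$. Then:*

1. *$-d_k$ grows at rate at most $\nu$, for $1\le k\le K$;*
2. *$d_1$ grows at rate at most $\nu+\beta P^2$;*
3. *$2d_{k+1}-d_k$ grows at rate at most $3\nu$, for $1\le k<K$.*

*Proof.* Write $p^*=Dw$, $p_k=Du_j^k$, $q_k=\Pi p_k$ and $q_0=0$. These fields are bounded, and

$$
\mathcal Ld_k=\sigma\big(Q_{q_{k-1}}(p_k)-F(p^*)\big).
$$

The models $Q_q$ are uniformly Lipschitz on bounded sets of co-states. We apply the last assertion of Lemma A.2.

Along a sequence with $Dd_k\to0$ we have $p_k=p^*+o(1)$. The lower bound in (B.3), taken at $p^*$, proves the first claim. The upper bound, with $q_0=0$ and $|p^*|\le P$, proves the second.

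Now let $z=2d_{k+1}-d_k$. Along a sequence with $Dz\to0$ we have $p_{k+1}=(p_k+p^*)/2+o(1)$. Using (B.3) at $p_k$, and then (B.4), we get

$$
\begin{aligned}
\mathcal Lz&=\sigma\big(2Q_{q_k}(p_{k+1})-F(p^*)-Q_{q_{k-1}}(p_k)\big)\\
&\le\sigma\Big(2Q_{q_k}\Big(\frac{p_k+p^*}2\Big)-F(p^*)-F(p_k)\Big)+\nu+o(1)\\
&\le3\nu+o(1).
\end{aligned}
$$

This proves the third claim. ∎

The smoothing effect of the heat kernel is not used quantitatively in this argument, which is why $\delta$ does not enter the rate.

### B.4 Proof of Theorem 2.4

**Step 1: Marching order.** Let $E_j$ be the supremum of $|w-u|$ on $I_j\times\mathbb R^n$, and put $E_0=0$. All iterates on $I_j$ have the same datum. Hence the three functions in Lemma B.3 are at most $E_{j-1}$ at time $t_{j-1}$. With $B=E_{j-1}+3\nu h$, that lemma gives

$$
d_k\ge-B,\qquad d_1\le B+\beta P^2h,\qquad d_{k+1}-B\le\tfrac12(d_k-B).
$$

It follows that $E_j\le E_{j-1}+3\nu h+2^{1-K}\beta P^2h$. Summing over $j$ and adding Lemma B.1 proves (5).

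**Step 2: Choice of parameters.** If $K=1+\lceil\log_2M\rceil$, the right side of (5) is at most $4\beta P^2T/M+3\nu T$. In the smooth case $\nu=0$, which proves the marching part of (c). In the Lipschitz case, the choice $\beta=L\sqrt M/(2P)$ turns the two terms into $2LPT/\sqrt M$ and $3LPT/\sqrt M$. This proves (b).

**Step 3: Sweeping order.** Here $\nu=0$. Let $E_{j,k}$ be the supremum of $|w-u_j^k|$ on $I_j\times\mathbb R^n$, and put $E_{0,k}=0$. Lemma B.3 gives $E_{j,1}\le j\beta P^2h\le\beta P^2T$. On $I_j$ it also gives

$$
-d_{k+1}\le E_{j-1,k+1},\qquad 2d_{k+1}-d_k\le2E_{j-1,k+1}+E_{j-1,k}.
$$

Therefore

$$
E_{j,k+1}\le E_{j-1,k+1}+\tfrac12E_{j,k}+\tfrac12E_{j-1,k}.
$$

Since $\frac34+\frac52+\frac12=5\cdot\frac34$, induction on $j+k$ yields

$$
E_{j,k}\le\beta P^2T\,5^j(3/4)^{k-1}.
$$

We have $5(3/4)^9<1/2$. So for $K=9M+1$ and all $j\le M$,

$$
E_{j,K}\le\beta P^2T\,2^{-M}\le\beta P^2T/M.
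$$

Adding Lemma B.1 completes the proof of (c). ∎

## C Monte Carlo Error Analysis

In this appendix, $C$ denotes computable constants depending only on $T,\delta,M,K,\beta,L,P$ and $\|g\|$.

### C.1 The Estimator

Consider one linear solve, in local time $\tau\in(0,h]$. Define the $\mathbb R^{1+n}$-valued functions

$$
Y=(\omega,\sqrt\delta\,D\omega),\qquad A=(cf,-b/\sqrt\delta),\qquad Y_0=e^{-cu_0}(1,-c\sqrt\delta\,Du_0).
$$

Equation (4) reads $\mathcal L\omega=A\cdot Y$, and $|A|\le C$. With $Z$ a standard Gaussian vector, Duhamel's formula and its gradient give

$$
Y(\tau,x)=\mathbb E\,Y_0(x+\sqrt{\delta\tau}Z)+\int_0^\tau\mathbb E\Big[\Big(1,\frac Z{\sqrt s}\Big)(A\cdot Y)(\tau-s,x+\sqrt{\delta s}Z)\Big]ds. \tag{C.1}
$$

For a bounded scalar function $\phi$, testing against unit vectors shows that $|\mathbb E[Z\phi(Z)]|\le\|\phi\|$. So the integral operator in (C.1) has time kernel bounded by $Cs^{-1/2}$. By the Beta integral, a product of $m$ such operators has norm at most $C^m/\Gamma(1+m/2)$.

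Consequently, for bounded Borel $A$ and $Y_0$, equation (C.1) has a unique bounded solution $Y[A,Y_0]$, given by its Neumann series. For inputs bounded by $C$, summing the series and telescoping its terms give

$$
\|Y[A,Y_0]\|\le C,\qquad \|Y[A,Y_0]-Y[\bar A,\bar Y_0]\|\le C\big(\|A-\bar A\|+\|Y_0-\bar Y_0\|\big). \tag{C.2}
$$

By (B.2) and induction over the finitely many solves, there is a constant $\Lambda\le C$ such that every exact $Y$ takes values in the closed convex set

$$
\mathcal K=\{y=(y_0,y'):\ y_0\ge\Lambda^{-1},\ |y|\le\Lambda\}.
$$

To sample the series at $(\tau_0,x_0)=(\tau,x)$, draw the following independently: an integer $m\ge0$ with probability $2^{-m-1}$, uniform variables $U_i$ on $(0,1)$, and standard Gaussian vectors $Z_i$. Set

$$
s_i=hU_i^2,\qquad\tau_i=\tau_{i-1}-s_i,\qquad x_i=x_{i-1}+\sqrt{\delta s_i}\,Z_i,\qquad\zeta_i=2\sqrt h\,(\sqrt{s_i},Z_i).
$$

Put $\Xi=0$ if $\tau_m\le0$. Otherwise, with $A_i=A(\tau_i,x_i)$, put

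$$
\Xi=2^{m+1}(\zeta_1A_1^\top)\cdots(\zeta_mA_m^\top)\,Y_0\big(x_m+\sqrt{\delta\tau_m}\,Z_{m+1}\big). \tag{C.3}
$$

The density of $s_i$ is $1/(2\sqrt{hs})$, and $\zeta_i$ equals $(1,Z_i/\sqrt{s_i})$ divided by this density. Hence the contribution of each $m$ to $\mathbb E\,\Xi$ is the $m$th term of the Neumann series.

A *call* of solve $(j,k)$ at $(\tau,x)$ does the following.

1. Generate $N$ independent copies $\hat\Xi$ of (C.3), with estimated inputs. Each $A_i$ is replaced by its value $\hat A_i$ at $q=\Pi\hat p$, where $\hat p$ is returned by a fresh call of solve $(j,k-1)$ at $(\tau_i,x_i)$. The value of $Y_0$ is replaced by $\hat Y_0$, computed from a fresh call of the solve that supplies the datum. When $k=1$ use $q=0$, and when $j=1$ use $(g,Dg)$.
2. Average the copies and project the average onto $\mathcal K$, obtaining $(y_0,y')$.
3. Return $\hat u=-c^{-1}\log y_0$ and $\hat p=-y'/(c\sqrt\delta\,y_0)$.

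For $t\in(t_{j-1},t_j]$, the estimator $\hat u(t,x)$ is the value returned by a call of solve $(j,K)$ at $(t-t_{j-1},x)$.

### C.2 Proof of Theorem 2.6

**Step 1: Bounded inputs.** On $\mathcal K$, the map $y\mapsto(\hat u,\hat p)$ is bounded and Lipschitz with constant $C$. So are the resulting maps to $\hat Y_0$ and $\hat A_i$, because $H$ and $V$ are bounded and Lipschitz on $\{|q|\le P\}$.

**Step 2: Second moment.** Condition on $m\ge1$ and on $s_1,\dots,s_m$ with $\tau_m>0$. Then

$$
\hat\Xi=2^{m+1}\zeta_1\Big(\prod_{i=1}^{m-1}\hat A_i\cdot\zeta_{i+1}\Big)(\hat A_m\cdot\hat Y_0).
$$

The last factor is bounded by $C$. The vector $Z_{i+1}$ is independent of $Z_1,\dots,Z_i,\hat A_1,\dots,\hat A_i$. Given these variables, the second moment of $\hat A_i\cdot\zeta_{i+1}$ is at most $4h\max\{1,h\}|\hat A_i|^2\le C$. Integrate the factors from last to first, and finish with $\mathbb E|\zeta_1|^2\le Cn$.

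For fixed $m$, the volume formula for the unit ball gives

$$
\mathbb P(\tau_m>0)\le\mathbb P(U_1^2+\dots+U_m^2<1)\le1/\Gamma(1+m/2).
$$

The term $m=0$ is bounded. Therefore

$$
\mathbb E|\hat\Xi|^2\le n\sum_{m\ge0}\frac{C^{m+1}}{\Gamma(1+m/2)}\le Cn .
$$

**Step 3: Propagation of errors.** Given the sampled points, the recursive calls are independent, and (C.3) is multilinear in $\hat A_1,\dots,\hat A_m,\hat Y_0$. Hence $\mathbb E\,\hat\Xi=Y[\bar A,\bar Y_0](\tau,x)$, where $\bar A$ and $\bar Y_0$ are the pointwise means of the estimated inputs.

Let $e_{j,k}$ be the supremum over $(\tau,x)$ of the root mean square error of $(\hat u,\hat p)$ in solve $(j,k)$. Let $e'$ be the largest such error among the solves it calls directly, with $e'=0$ if there are none. By Step 1 and (C.2), $|\mathbb E\,\hat\Xi-Y|\le Ce'$. Projection onto $\mathcal K$ does not increase the distance to $Y$. Together with Step 2, this gives

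$$
e_{j,k}\le C\sqrt{n/N}+Ce'.
$$

Induction over the $MK$ solves proves the error bound.

**Step 4: Resources.** The recursion depth is at most $MK$ in marching order and $M+K$ in sweeping order, hence at most $2R$. Since $\mathbb Em=1$, a call makes at most $2N$ further calls on average and performs $O(nN)$ other operations on average. The expected work is therefore $O(n(2N)^{2R})$.

In depth-first evaluation, an active call stores only its arguments, running sum, counters, current point, $\zeta_1$, current $\hat A_i$, and running scalar product. This is $O(n)$ numbers per level.

Finally, the recursion tree and all its space-time points can be generated without evaluating $H$. Only the co-states depend on earlier answers. In marching order, process all calls of one solve in a single round. In sweeping order, process all calls of one sweep in a single round. Both schedules use $R$ rounds. ∎

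*Proof of Corollary 2.7.* By Chebyshev's inequality, each copy is within $2C_{\rm MC}\sqrt{n/N}$ of $u(t,x)$ with probability at least $3/4$. By Hoeffding's inequality, a median of $J$ copies violates this bound with probability at most $e^{-J/8}$. Theorem 2.4 and Lemma 2.2 then give (6), and the sign statements follow from (6). ∎

## D Proof of the Lower Bound

We construct a Hamiltonian that hides $R$ orthonormal directions and one sign. A query reveals nothing beyond direction $j$ unless its co-state has a substantial component along direction $j$. The sign nevertheless determines the sign of $v^\delta(1,0)$.

### D.1 Proof of Theorem 3.1

**Step 1: Construction.** Set $\gamma=(8R)^{-1/2}$ and $\eta=\gamma^2$. The amplitude $\alpha\in(0,1]$ will be chosen in Step 2. Given orthonormal vectors $e_1,\dots,e_R\in\mathbb R^n$ and $\theta\in\{1,-1\}$, define for $1\le j\le R$

$$
\xi_j=\frac{\gamma\,x\cdot e_j}{\alpha},\qquad s_j=\max\{-1,\min\{1,\xi_j/\eta\}\},
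$$

$$
\pi_j=\frac{p\cdot e_j}{\gamma},\qquad\rho_j=(1-\pi_j)_+,\qquad S_j=\sum_{i\le j}\rho_i^2 .
$$

Put $s_{R+1}=\theta$ and $S_0=0$. Fix a smooth nonincreasing function $\Theta$ on $[0,\infty)$ with $\Theta(0)=1$ and $\Theta=0$ on $[1/2,\infty)$. The weights

$$
a_j=\Theta(S_{j-1})-\Theta(S_j)\quad(j\le R),\qquad a_{R+1}=\Theta(S_R)
$$

are nonnegative and sum to one. Moreover,

$$
j\le R\ \text{ and }\ a_j>0\quad\Longrightarrow\quad\pi_j<1. \tag{D.1}
$$

Let $\chi(p)\in[0,1]$ be a fixed smooth function of $|p|^2$, equal to one for $|p|\le1$ and to zero for $|p|\ge2$. Define

$$
H^\theta(x,p)=-\alpha\chi(p)W,\qquad W=\sum_{j=1}^{R+1}a_js_j=s_1+\sum_{j=1}^R\Theta(S_j)(s_{j+1}-s_j). \tag{D.2}
$$

Then $|H^\theta|\le1$, and both $H^\theta$ and $D_pH^\theta$ are locally Lipschitz.

**Step 2: Regularity in the co-state.** For $r=1,2$, let

$$
B_i^{(r)}=\sum_{j=i}^R\Theta^{(r)}(S_j)(s_{j+1}-s_j).
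$$

The $S_j$ are nondecreasing and $|s_j|\le1$. Summation by parts therefore gives

$$
|B_i^{(r)}|\le2\|\Theta^{(r)}\|+\int_0^\infty|\Theta^{(r+1)}| ,
$$

which is an absolute constant. Also, $B_i^{(r)}=0$ whenever $S_i\ge1/2$. Differentiating (D.2), we find

$$
\partial_{\pi_i}W=-2\rho_iB_i^{(1)},\qquad
\partial_{\pi_i}\partial_{\pi_l}W=2\cdot\mathbf 1_{\{i=l,\ \pi_i<1\}}B_i^{(1)}+4\rho_i\rho_lB^{(2)}_{\max\{i,l\}},
$$

where the second identity holds almost everywhere.

Only indices with $S_i<1/2$ contribute, and the sum of $\rho_i^2$ over these indices is below $1/2$. Thus $|D_\pi W|$ is bounded by an absolute constant. The same is true of the operator norm of the Hessian, since its first part is diagonal with bounded entries and its second part has bounded Frobenius norm.

It follows that, for an absolute constant $C_0\ge1$,

$$
|D_pH^\theta|\le C_0\alpha/\gamma,\qquad\operatorname{Lip}_p(D_pH^\theta)\le C_0\alpha/\gamma^2 .
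$$

Choose $\alpha=\gamma/C_0$ in the Lipschitz case and $\alpha=\gamma^2/C_0$ in the smooth case. Then we may take $L=1$, and also $\beta=1$ in the smooth case.

**Step 3: The Bernstein condition.** Replacing $x$ by $x-rp$ replaces $\xi_j$ by $\xi_j-r\gamma^2\pi_j/\alpha$ and leaves the weights unchanged. The function $s_j$ is nondecreasing and $\eta^{-1}$-Lipschitz in $\xi_j$. By (D.1), each $s_j$ with positive weight therefore decreases by at most $r\gamma^2/(\alpha\eta)=r/\alpha$. Hence

$$
H^\theta(x-rp,p)-H^\theta(x,p)\le r .
$$

So Assumption 2.1 holds with $\mu=1$.

**Step 4: The value detects the sign.** Put $c_0=1/(256C_0^2)$. In both cases, $\delta\le c_0R^{-3}$ implies $\delta\le\alpha^2/(4R)$. Let $v_\theta$ solve (HJ) with Hamiltonian $H^\theta$ and $g=0$.

Choose a convex $C^2$ function $\psi\ge0$ with $\psi'=-1$ on $(-\infty,\eta]$, $\psi=0$ on $[2\eta,\infty)$, and $\psi''\le2/\eta$. Then $\psi(0)\le2\eta$. Set

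$$
\varphi(t,x)=\alpha\Big(\frac{3t}4-\sum_{j=1}^R\psi(\xi_j)\Big).
$$

At $p=D\varphi$ we have $\pi_j=-\psi'(\xi_j)\in[0,1]$ and $|p|\le\gamma\sqrt R\le1$, so $\chi(p)=1$. If $j\le R$ and $a_j>0$, then (D.1) forces $\xi_j>\eta$, and hence $s_j=1$. For $\theta=1$, every term with positive weight thus has $s_j=1$. It follows that $H^{1}(x,D\varphi)=-\alpha$.

We also have

$$
\mathcal L\varphi=\frac{3\alpha}4+\frac{\delta\gamma^2}{2\alpha}\sum_j\psi''(\xi_j)\le\frac{3\alpha}4+\frac{\delta R}\alpha\le\alpha .
$$

Therefore $\mathcal L(\varphi-v_1)\le H^1(x,Dv_1)-H^1(x,D\varphi)$. The function $\varphi-v_1$ is bounded above and is nonpositive at $t=0$, so Lemma A.2 gives $\varphi\le v_1$. In particular,

$$
v_1(1,0)\ge\alpha(3/4-2R\eta)=\alpha/2 .
$$

Since $H^{-1}(x,p)=-H^{1}(-x,p)$, uniqueness gives $v_{-1}(t,x)=-v_1(t,-x)$. We conclude that

$$
\theta\,v_\theta(1,0)\ge\alpha/2. \tag{D.3}
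$$

**Step 5: Each round reveals one direction.** For $1\le j\le R$, let

$$
H_j=-\alpha\chi(p)\Big(s_1+\sum_{i<j}\Theta(S_i)(s_{i+1}-s_i)\Big).
$$

This function depends only on $e_1,\dots,e_j$. If $|p|>2$, then $H^\theta$ and $H_j$ both vanish near $(x,p)$. If $p\cdot e_j\le\gamma/4$, then $S_j\ge9/16>1/2$, and again $H^\theta=H_j$ near $(x,p)$.

Draw the frame $(e_1,\dots,e_R)$ and the sign $\theta$ uniformly and independently. Consider a simulated run of the algorithm, with the same random seed and the same limits on rounds and queries, in which round $j$ is answered using $H_j$. Its round-$j$ queries depend only on the seed and on $e_1,\dots,e_{j-1}$. Given these, $e_j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

For a uniform point $e$ on the unit sphere of $\mathbb R^d$, a unit vector $y$ and $0\le r<1$, we have $\mathbb P(e\cdot y\ge r)\le\exp(-dr^2/2)$ [19, Lemma 2.2]. So each round-$j$ query with $|p|\le2$ satisfies $p\cdot e_j>\gamma/4$ with conditional probability at most

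$$
\exp(-n\gamma^2/256)=\exp(-n/(2048R)).
$$

By a union bound, with probability at least $9/10$ no such query occurs. On that event the simulated and true runs agree, by induction on the rounds.

**Step 6: Conclusion.** The simulated output $X$ is independent of $\theta$, so $\mathbb P(\theta X\le0)\ge1/2$. With probability at least $2/5$, the true output therefore also satisfies this inequality. By (D.3), its error is then at least $\alpha/2$.

Averaging over the frame and the sign gives one fixed instance with this failure probability. Finally, $\alpha/2\ge c_0R^{-1/2}$ in the Lipschitz case and $\alpha/2\ge c_0R^{-1}$ in the smooth case. ∎

### D.2 Proof of Corollary 3.2

For the upper bounds, take the least $M$ with $\varepsilon_M\le\varepsilon/2$. Use Theorem 2.4(b) in the Lipschitz case, and the sweeping order of Theorem 2.4(c) in the smooth case. These choices give the stated numbers of rounds.

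Apply Theorem 2.6 with $N=\lceil64C_{\rm MC}^2n/\varepsilon^2\rceil$. The sampling error exceeds $\varepsilon/2$ with probability at most $1/16$. For fixed $\delta$ and $\varepsilon$, the expected number of queries is bounded by a polynomial in $n$. By Markov's inequality, stopping at sixteen times this bound adds at most $1/16$ to the failure probability.

For the lower bounds, take $R=R^*(\varepsilon)$ and $\delta=c_0R^{-3}$. For large $n$, a polynomial number of queries is within the limit of Theorem 3.1. Since $2/5>1/3$, that theorem forces $\varepsilon\ge c_0R^{-1/2}$ in the Lipschitz case and $\varepsilon\ge c_0R^{-1}$ in the smooth case. ∎

## E Limitations

(i) *Total work.* The numbers of rounds and linear solves are uniform in $\delta$ and $n$, but the sampling cost is not. Our bound on $C_{\rm MC}$ grows at least exponentially in $1/\delta$, and the work is exponential in $R$. The round bound and the memory bound of Theorem 2.6 refer to different schedules of the same estimator.

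(ii) *Scope of optimality.* The lower bounds concern the full classes of Assumption 2.1, for small viscosity and large dimension. The hard Hamiltonians are not homogeneous in $p$, and their two-sided Lipschitz constant in $x$ grows with $R$. Fewer rounds may suffice for subclasses such as the games of §2.2.

(iii) *The logarithm.* In the Lipschitz case, a factor $\log(1/\varepsilon)$ separates the upper and lower bounds.

(iv) *Scope of the certificate.* Theorem 2.4 is uniform in $(t,x)$, while the sampling guarantees are pointwise and extend to finite sets by a union bound. Reach-avoid obstacle problems are not covered, and no numerical experiments are reported.
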